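# Oracle Estimation of an Endogenous Treatment Effect without Selecting the Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variables (IV) estimator has the oracle property if it is asymptotically as precise as one that knows the first stage and the set of invalid instruments. Fan and Wu (2020) and later authors derive this property from consistent selection of that set. We show that it can hold when no procedure selects the set consistently, and we determine when it holds, up to constants. Suppose that $s$ of $L$ candidate instruments are invalid, each with a direct effect of size at least $a$, and let $n$ be the sample size. If $s\log(nL)=o(\sqrt n)$, the condition is $na^2\to\infty$ and $na^2\gtrsim\log s$, which does not involve $L$. If $\sqrt n\lesssim s\log(nL)=o(n)$, the condition is $na^2\gtrsim\log(nL)$. One estimator, computed from polynomially many convex programs, attains both thresholds. It allows exponentially many instruments and heteroscedastic errors, and it needs no convergence rate for the nonparametric first stage. Identification may come from curvature of the first stage or from a plurality rule, and the user need not know which.

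## 1 Introduction

A long list of candidate instruments usually contains some that do not move the treatment and some that affect the outcome directly. Omitting an invalid instrument from the outcome equation causes bias. Including every candidate as a control causes a loss of precision, and destroys identification when the first stage is linear. The natural benchmark is an oracle that controls for exactly the invalid instruments. This paper asks when a feasible estimator can match it.

When all candidates are valid, the difficulty lies in the first stage. Chamberlain (1987) derives the efficiency bound. Belloni et al. (2012) estimate the optimal instrument by the Lasso, and Fan and Zhong (2018) use a sparse additive model. Chen et al. (2020) show that, with sample splitting, a consistent first-stage estimator suffices.

When validity is unknown, Kang et al. (2016) propose a Lasso estimator, and Windmeijer et al. (2019) obtain the oracle property under a majority rule. Guo et al. (2018) use a plurality rule. They obtain the oracle variance in low dimensions, and valid inference without that guarantee in high dimensions. Theorem 3.1 of Fan and Wu (2020), which is our starting point, states an oracle limit for the R2IVE estimator. It assumes $L=n^{\eta+o(1)}$ with $\eta<1$, a fixed number of smooth additive first-stage components, and direct effects of larger order than $\sqrt{L/n}$. Fan and Wu (2024) develop that approach further, and Lin et al. (2024) allow $L<n$ to be proportional to $n$ in a linear model. These oracle results rest on classifying the instruments correctly, which requires direct effects of order at least $\sqrt{\log L/n}$ (cf. Wainwright, 2009). Guo (2023) and Mei et al. (2026) instead aim at inference that survives selection errors. Guo et al. (2022) use first-stage curvature for identification, given a specified space of violations.

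We construct a screened and balanced IV estimator (SBIV) that has the oracle limit without classifying the instruments correctly. The idea is that the two kinds of error have very different costs. Every invalid instrument should be retained as a control, but this requires a multiplicity correction over only $s$ tests. A valid instrument may be retained with any probability tending to zero. The expected number of false inclusions may then far exceed $n$, and yet their total cost in efficiency vanishes. Theorem 3.1 gives the resulting oracle limit. Theorem 3.2 shows that its conditions on the direct effects cannot be improved, apart from constants, by any estimator. To our knowledge, neither the oracle property below the selection threshold nor these matching lower bounds were known for this model.

Several of our tools are borrowed. The first step is the multi-stage Lasso of Zhang (2013), and our analysis of it adapts his. Balancing weights come from Zhang and Zhang (2014) and Javanmard and Montanari (2014). Balancing exactly on strong signals and approximately on the others, so that only weak signals count against the $\sqrt n/\log L$ barrier, is due to Li et al. (2021). Their estimator has the variance of the debiased Lasso rather than that of the oracle. We also use sure screening (Fan and Lv, 2008) and cross-fitting (Chernozhukov et al., 2018). Our three lower bounds draw respectively on the local alternatives of Leeb and Pötscher (2008), on moment matching as in Carpentier et al. (2021), and on the sparse mixtures of Cai and Guo (2017).

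Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

For a vector $u$, $\|u\|$ is the Euclidean norm, and $u_S$ is $u$ with the coordinates outside $S$ set to zero. For a function $g$ of one observation, $\|g\|_{P,q}=(E|g|^q)^{1/q}$. When $g$ is estimated, this expectation is over a fresh observation. The symbol $\mathbb E_n$ denotes the average over the fold of data in use, and $\|g\|_n^2=\mathbb E_ng^2$. We write $\Phi$ for the standard normal distribution function and w.p.a.1 for "with probability approaching one". Throughout,
$$\ell=\log(nL),\qquad r=\sqrt{\ell/n}.$$
We fix $K\ge2$ and $q\in(2,4]$, and put $\kappa=1/K$. The positive constants $c,C$ depend only on $(K,q)$ and may change from line to line.

## 2 Model

### 2.1 Model Setting

We observe $n$ independent copies of $(Y,D,Z)$, where $Y$ is the outcome, $D$ is a scalar treatment and $Z\in\mathbb R^L$ holds the candidate instruments. Their law may change with $n$. The model is
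$$Y=D\beta+Z^T\alpha+\varepsilon,\qquad D=f(Z)+\xi,\qquad E(\varepsilon\mid Z)=E(\xi\mid Z)=0.\tag{2.1}$$
The errors may be correlated and heteroscedastic. Fan and Wu (2020) take $f(Z)=\sum_jf_j(Z_j)$. We allow any $f$ that can be estimated consistently.

**Definition 1.** The set of invalid instruments is $A=\{j:\alpha_j\ne0\}$, and $s=|A|$. The *violations* $a_1\le\dots\le a_s$ are the ordered values of $|\alpha_j|$, $j\in A$.

**Definition 2.** Let $\omega(Z)\in[\kappa,K]$ be a weight function, and let $\pi$ minimize $E[\omega(f-Z^Tu)^2]$ over vectors $u$ supported on $A$. The *oracle instrument* and *oracle variance* are
$$h=\omega(f-Z^T\pi),\qquad\sigma_n^2=\frac{E[h^2\varepsilon^2]}{(E[hf])^2}.\tag{2.2}$$

This is the asymptotic variance for $\beta$ in the IV regression of $Y$ on $(D,Z_A)$ with instruments $\omega\cdot(f,Z_A)$. The choice $\omega=1$ gives oracle two-stage least squares. The choice $\omega=1/E(\varepsilon^2\mid Z)$ gives Chamberlain's bound for the restriction $E(\varepsilon\mid Z)=0$ with $A$ known.

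Fan and Wu (2020) write the variance with $\varepsilon+\beta\xi$ in place of $\varepsilon$. That expression comes from their (3.4), which asserts that the unnormalized Euclidean error of the $n$ fitted first-stage values tends to zero. This fails even for least squares with one instrument, so we use (2.2) as the target.

### 2.2 Identification and Estimation

Fan and Wu (2020) assume $s<L/2$ and at least one relevant valid instrument. This does not identify $\beta$. Take $L=3$, $D=Z_1+Z_2+\xi$ and $Y=Z_1+\varepsilon$. Then also $Y=D-Z_2+(\varepsilon-\xi)$, and both representations meet their condition. We replace it as follows. Define the curvature of the first stage by $\chi=\inf_u\|f-Z^Tu\|_{P,2}$.

**Assumption 1.** At least one of the following holds.

(I1) $\chi\ge\kappa$.

(I2) There is $\gamma\in\mathbb R^L$ with $\|f-Z^T\gamma\|_{P,2}+r\|\gamma\|_1\le K\chi+o(1)$ such that, for every $\delta\ne0$,
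$$\#\{j\in A:|\gamma_j|\ge\kappa/2,\ |\alpha_j/\gamma_j-\delta|\le\kappa|\delta|\}<\#\{j\notin A:|\gamma_j|\ge\kappa\}.\tag{2.3}$$

Under (I1) no instrument has to be valid. Condition (2.3) is the plurality rule among strong instruments, with a margin. If all nonzero $|\gamma_j|$ are at least $\kappa$, it holds whenever most of these instruments are valid.

The first part of (I2) is automatic in the usual additive model. Suppose that the variables are centered, that $\|\sum_jg_j(Z_j)\|_{P,2}^2\asymp\sum_j\|g_j\|_{P,2}^2$ for centered $g_j$, and that the number $s_1$ of relevant instruments satisfies $s_1r^2\to0$. Let $\gamma_j$ be the least squares slope of $f_j$ on $Z_j$. Then $\|f-Z^T\gamma\|_{P,2}=O(\chi)$ and $\|\gamma\|_1=O(\sqrt{s_1})$. Under (2.3), the curvature may therefore be zero, weak or strong.

We now describe the estimator. Choose a sequence $t_n\to\infty$ with $t_n\le\sqrt{\log n}$, which may grow arbitrarily slowly. For constants $C_1,C_2,C_3\ge1$, put
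$$\lambda=C_2r,\qquad\tau=8(1+C_1)^2\lambda,\qquad\zeta=t_n/\sqrt n,\qquad\mathcal G=n^{-1/2}\mathbb Z\cap[-K,K].$$
Split the sample into three folds, taken to have equal size for simplicity.

**(S1) Locating the large violations.** On the first fold, compute estimators $\hat f$ of $f$ and $\hat\omega\in[\kappa,K]$ of $\omega$. One may always use $\hat\omega=\omega=1$. For each $b\in\mathcal G$, start from $S_0=\emptyset$. For $m=0,\dots,T-1$, where $T=\lceil\log_2n\rceil$, compute
$$\alpha^{(m)}\in\arg\min_u\Big\{\tfrac12\|Y-bD-Z^Tu\|_n^2+\lambda\|u_{S_m^c}\|_1\Big\},\qquad S_{m+1}=\{j:|\alpha^{(m)}_j|>\tau\}.\tag{2.4}$$
Set $S(b)=S_T$ and $\tilde\alpha(b)=\alpha^{(T-1)}$.

**(S2) Screening.** On the second fold, for $b\in\mathcal G$ and $0\le j\le L$, consider weight vectors $w$, with one entry per observation, such that
$$\|w\|_\infty\le C_1,\qquad\big|\mathbb E_n[wZ_l]-1\{l=j\}\big|\le C_1r\,1\{l\notin S(b)\}\quad(1\le l\le L).\tag{2.5}$$
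For $j\ge1$, let $w_j^b$ be the solution of least Euclidean norm, or zero if there is none. For $j=0$, let $w_0^b$ be the least-norm maximizer of $\mathbb E_n[w\hat f]$ subject to (2.5). Define
$$\hat\alpha_j(b)=\mathbb E_n[w_j^b(Y-bD)],\qquad\hat\gamma_j(b)=\mathbb E_n[w_j^bD],$$
$$\hat V(b)=\{j\ge1:|\hat\gamma_j(b)|\ge3\kappa/4,\ |\hat\alpha_j(b)|\le\zeta\}.$$
The statistic $\hat\alpha_0(b)$ tests $b$ using curvature alone, and $\hat V(b)$ is the set of instruments that vote for $b$. Let $\tilde\beta$ maximize $|\hat V(b)|$ among the $b\in\mathcal G$ with $|\hat\alpha_0(b)|\le\zeta$, with $\tilde\beta=0$ if there are none. Put
$$\hat S=S(\tilde\beta),\qquad\hat A=\{j\ge1:|\hat\alpha_j(\tilde\beta)|>C_3\zeta\}.\tag{2.6}$$
The threshold in (2.6) does not depend on $L$.

**(S3) Estimating the oracle instrument.** Since $\hat A$ may have more than $n$ elements, we cannot project on it. On the third fold, compute instead
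$$\hat\pi\in\arg\min_{\operatorname{supp}u\subseteq\hat A}\Big\{\tfrac12\mathbb E_n[\hat\omega(\hat f-Z^Tu)^2]+\lambda\|u_{\hat S^c}\|_1\Big\},\qquad\hat h=\hat\omega(\hat f-Z^T\hat\pi).\tag{2.7}$$
For the standard error, also record on this fold
$$\hat\varepsilon=Y-\tilde\beta D-Z^T\tilde\alpha(\tilde\beta),\qquad\bar h=\min(|\hat h|,M),\qquad M=(\lambda^2|\hat S|+n^{-1/2})^{-1/4}.$$

> **Algorithm 1 (SBIV).**
>
> **Step 1.** Apply (S1), (S2) and (S3) to folds 1, 2 and 3.
>
> **Step 2.** Repeat for the other two cyclic orders of the folds, so that each observation receives values $\hat h_i$, $\bar h_i$ and $\hat\varepsilon_i$.
>
> **Step 3.** Return
> $$\hat\beta=\frac{\sum_{i=1}^n\hat h_iY_i}{\sum_{i=1}^n\hat h_iD_i},\qquad\hat\sigma^2=\frac{n^{-1}\sum_{i=1}^n\bar h_i^2\hat\varepsilon_i^2}{(n^{-1}\sum_{i=1}^n\hat h_iD_i)^2}.$$

## 3 Theoretical Properties

We use the following regularity conditions.

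**Assumption 2.**

(R1) $\max_j|Z_j|\le K$, and $\kappa\|u\|\le\|Z^Tu\|_{P,2}\le\|Z^Tu\|_{P,q}\le K\|u\|$ for all $u$.

(R2) $|\beta|\le K$, $\|f\|_{P,q}\le K$, $E(|\varepsilon|^q+|\xi|^q\mid Z)\le K$ and $E(\varepsilon^2\mid Z)\ge\kappa$.

(R3) $\|\hat f-f\|_{P,2}+\|\hat\omega-\omega\|_{P,2}=o_p(1)$.

There is no sparsity condition on the inverse of $E[ZZ^T]$, no irrepresentable condition and no upper bound on $\|\alpha\|$.

The next assumption involves a constant $C_0$. Let $N(x)=\#\{j:0<|\alpha_j|<x\}$. Call $\varepsilon$ sub-Gaussian if $E(e^{u\varepsilon}\mid Z)\le e^{Ku^2}$ for all real $u$. The effective number of small violations is
$$k=\begin{cases}N(C_0r)&\text{if $\varepsilon$ is sub-Gaussian,}\\ \sqrt{s\,N(C_0r\sqrt s)}&\text{otherwise.}\end{cases}$$
In both cases $k\le s$.

**Assumption 3.**

(V1) $(s+1)\ell=o(n)$.

(V2) $k\ell=o(\sqrt n)$.

(V3) $\sqrt n\,a_m\ge C_0(t_n+\sqrt{\log m})$ for $m=1,\dots,s$.

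Condition (V2) limits only the number of small violations. Condition (V3) lets the smallest violation be barely larger than $n^{-1/2}$, whatever $s$ and $L$ are.

Assumption 2(A3) of Fan and Wu (2020) implies Assumption 3 for slowly growing $t_n$. When $\eta>0$, it forces $a_1$ to exceed $\sqrt{L/n}$ by a power of $n$, so $k=0$. When $\eta=0$, it gives $s=n^{o(1)}$ and $a_1/\sqrt{L/n}\to\infty$.

The first lemma verifies (R3) for additive models, by a standard argument in the style of Greenshtein and Ritov (2004). Let $\psi$ be the vector of all functions $Z_j$ and $1\{Z_j\le Ki/n\}$, for $1\le j\le L$ and integers $|i|\le n$.

**Lemma 3.1.** *Assume (R1) and (R2). Suppose that, for a given sequence $\eta_n\to0$ with $\eta_n\ge r$, some $\theta$ satisfies*
$$\|f-\psi^T\theta\|_{P,2}^2+r\|\theta\|_1\le\eta_n.\tag{3.1}$$
*Let $\hat\theta$ minimize $\|D-\psi^Tu\|_n$ over $r\|u\|_1\le\eta_n$, and let $\hat f$ be $\psi^T\hat\theta$ truncated at $\pm\eta_n^{-1/4}$. Then $\|\hat f-f\|_{P,2}=o_p(1)$.*

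For example, let $f$ have $s_1$ uniformly bounded additive components that are uniformly Hölder of order $\nu\in(0,1]$. Approximating each by a function with $\lfloor1/r\rfloor$ steps gives (3.1) with $\eta_n=O(s_1r^\nu)$, provided $s_1r^\nu\to0$. Thus $s_1$ may diverge and any positive smoothness is allowed. Fan and Wu (2020) require fixed $s_1$ and smoothness above $3/2$.

In the remaining results, $C_1,C_2,C_3,C_0$ are chosen in that order, sufficiently large and depending only on $(K,q)$.

**Lemma 3.2.** *Assume (R1), (R2) and (V1). W.p.a.1, for all $b\in\mathcal G$ and with $\delta=b-\beta$,*
$$\lambda\sqrt{|S(b)|}+\|\tilde\alpha(b)-\alpha\|\le C(\lambda\sqrt s+|\delta|),\tag{3.2}$$
$$\lambda^2|A\setminus S(b)|+\lambda\|\alpha_{S(b)^c}\|_1\le C(\lambda^2k+\delta^2+n^{-1}).\tag{3.3}$$
*The constant $C$ does not depend on $C_2$.*

Bound (3.3) is quadratic in $\delta$. This is what allows (S2) to reject wrong values of $b$, even though $Y-bD$ need not follow a sparse linear model at those values.

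**Lemma 3.3.** *Under Assumptions 1–3, there is a random set $F$ with $\max_jP(j\in F)\le C/t_n$ such that, w.p.a.1,*
$$|\tilde\beta-\beta|\le C\zeta,\qquad A\subseteq\hat A\subseteq A\cup F.$$

This lemma takes the place of selection consistency in the proof of the main result.

**Theorem 3.1.** *Under Assumptions 1–3,*
$$\sqrt n(\hat\beta-\beta)=\frac1{E[hf]}\,\frac1{\sqrt n}\sum_{i=1}^nh(Z_i)\varepsilon_i+o_p(1).$$
*Moreover, $c\le\sigma_n\le C$ for large $n$, $\hat\sigma/\sigma_n\to1$ in probability, and*
$$\sigma_n^{-1}\sqrt n(\hat\beta-\beta)\to N(0,1)\quad\text{in distribution}.$$
*In particular:*

*(i) If $\omega=1$ and $E(\varepsilon^2\mid Z)=\sigma_\varepsilon^2$, then $\sigma_n^2=\sigma_\varepsilon^2/E(f-Z^T\pi)^2$.*

*(ii) If $\omega=1/E(\varepsilon^2\mid Z)$, then $\sigma_n^2=1/E[\omega(f-Z^T\pi)^2]$, which is Chamberlain's bound for known $A$.*

We turn to necessity. Take $\omega=1$, let $K$ exceed a sufficiently large absolute constant, and fix $\eta_n\to0$ with $\eta_n\ge r$. Let $\mathcal P_n(\bar s,a)$ be the class of models (2.1) with the following properties:

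- (R1), (R2) and (3.1) hold, and $\varepsilon$ is sub-Gaussian.
- Assumption 1 holds with its $o(1)$ term equal to $\eta_n$.
- There are at most $\bar s$ invalid instruments, each with $|\alpha_j|\ge a$.

Both $\bar s$ and $a$ may depend on $n$. We say that the oracle property is *attainable* if some estimator $\check\beta$ satisfies
$$\sup_{P\in\mathcal P_n(\bar s,a)}\ \sup_z\big|P\{\sqrt n(\check\beta-\beta)/\sigma_n\le z\}-\Phi(z)\big|\to0.\tag{3.4}$$

**Theorem 3.2.** *Let $1\le\bar s<L$ and $\bar s\ell=o(n)$. There are constants $0<c<C$ such that the following hold.*

*(i) Suppose $\bar s\ell=o(\sqrt n)$. The oracle property is attainable if*
$$na^2\to\infty\quad\text{and}\quad na^2\ge C\log\bar s.$$
*It is not attainable if $na^2\not\to\infty$, or if $na^2\le c\log\bar s$ for infinitely many $n$.*

*(ii) Suppose $\liminf\bar s\ell/\sqrt n>0$. The oracle property is attainable if $na^2\ge C\ell$. It is not attainable if $na^2\le c\ell$ for infinitely many $n$.*

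*SBIV achieves both positive statements. The negative statements hold even if it is known that $f(Z)=Z_1$ and that $Z_1$ is valid.*

Part (i) separates oracle estimation from selection. Take independent random signs as instruments, standard Gaussian errors and one violation of size $a$ in an unknown position. By Fano's inequality, the worst-case probability of recovering $A$ is at most $(na^2+\log2)/\log(L-1)$. So if $\bar s$ is fixed and $L=\exp(n^{1/3})$, selection needs violations of order $n^{-1/3}$, while the oracle property needs only $\sqrt n\,a\to\infty$. Part (ii) shows that this gain disappears abruptly once $\bar s$ reaches order $\sqrt n/\ell$.

## 4 Conclusion

The size of violation needed for oracle inference is governed by the number of invalid instruments when that number is small, and by the number of candidates otherwise. SBIV attains both thresholds with any consistent first stage.

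The results have some limits. The constants in Theorem 3.2 are not sharp, and the tuning constants depend on $(K,q)$. We have not studied finite-sample performance. Our moment conditions bound the $q$th moments of linear forms in $Z$, and bound the error moments conditionally on $Z$; Fan and Wu (2020) do not impose them in this form. Finally, without curvature the voting instruments must be individually strong, as in their paper. We therefore do not cover the many-weak-instrument setting of Lin et al. (2024).

## References

Belloni, A., Chen, D., Chernozhukov, V., Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

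Carpentier, A., Delattre, S., Roquain, E., Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.

Chen, J., Chen, D. L., Lewis, G. (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Fan, Q., Wu, Y. (2020). Endogenous treatment effect estimation with some invalid and irrelevant instruments. arXiv:2006.14998.

Fan, Q., Wu, Y. (2024). Endogenous treatment effect estimation with a large and mixed set of instruments and control variables. *Rev. Econ. Stat.* 106.

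Fan, Q., Zhong, W. (2018). Nonparametric additive instrumental variable estimator: a group shrinkage estimation perspective. *J. Bus. Econ. Statist.* 36.

Greenshtein, E., Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Stat. Soc. B* 85.

Guo, Z., Kang, H., Cai, T. T., Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80.

Guo, Z., Zheng, M., Bühlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

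Javanmard, A., Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kang, H., Zhang, A., Cai, T. T., Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Leeb, H., Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Li, Y., Zheng, Z., Zhou, J., Zhu, Z. (2021). High-dimensional inference via hybrid orthogonalization. arXiv:2111.13391.

Lin, Y., Windmeijer, F., Song, X., Fan, Q. (2024). On the instrumental variable estimation with many weak and invalid instruments. *J. R. Stat. Soc. B* 86.

Mei, Z., Fan, Q., Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

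Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55.

Windmeijer, F., Farbmacher, H., Davies, N., Davey Smith, G. (2019). On the use of the Lasso for instrumental variables estimation with some invalid instruments. *J. Amer. Statist. Assoc.* 114.

Zhang, C.-H., Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19.

## Appendix

In Sections A.1–A.5, the constants $c,C$ may depend on $C_1$ but not on $C_2$, $C_3$ or $C_0$. We use the symmetrization, contraction and Efron–Stein inequalities in their standard forms (Boucheron et al., 2013).

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $(X_{im})_{m\ge1}$, $i=1,\dots,N$, be independent random sequences with $E\sup_mX_{im}^2\le B^2$. Put $G_m=N^{-1/2}\sum_i(X_{im}-EX_{im})$. For $x\ge1$, with probability at least $1-2/x$,*
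$$|G_m|\le CB(x+\sqrt{\log m})\quad\text{for all }m.$$

*Proof.* For $l\ge0$, let $W_l=\max\{|G_m|:m\le2^{4^l}\}$. Symmetrization and the maximal inequality for Rademacher sums give $EW_l\le CB2^l$. The Efron–Stein inequality gives $\operatorname{Var}W_l\le2B^2$. By Chebyshev's inequality,
$$P\{W_l>EW_l+\sqrt2B(x+2^l)\}\le(x+2^l)^{-2}\le2^{-l}/x.$$
Sum over $l$. The least $l$ with $m\le2^{4^l}$ satisfies $2^l\le C(1+\sqrt{\log m})$, which gives the claim. ∎

Taking $x=\sqrt\ell$ shows that any $(nL)^C$ centered fold averages with a common $L_2$-bounded envelope are all at most $Cr$ in absolute value, w.p.a.1.

**Lemma A.2.** *Assume (R1) and (R2), let $C_1$ be sufficiently large, and put $\vartheta=(q-2)/(2q-2)$. On each fold, w.p.a.1, for all $u$ and all $S$ with $C_1r\sqrt{|S|}\le1$,*
$$\|u\|\le C_1\big(\mathbb E_n|Z^Tu|+r\|u_{S^c}\|_1\big),\tag{A.1}$$
$$\mathbb E_n|f-Z^Tu|+r\|u_{S^c}\|_1\ge c\chi^{1/\vartheta}-r\sqrt{1+|S|}.\tag{A.2}$$

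*Proof.* Let
$$W=\sup_{|u_0|+\|u\|_1\le1}\big|(\mathbb E_n-E)|u_0f+Z^Tu|\big|.$$
By symmetrization and contraction, $EW$ is at most four times the expected largest absolute Rademacher average of $f,Z_1,\dots,Z_L$. Hence $EW\le Cr$. Efron–Stein gives $\operatorname{Var}W\le C/n=o(r^2)$, so $W\le Cr$ w.p.a.1.

Hölder's inequality gives $\|X\|_{P,2}\le\|X\|_{P,1}^{\vartheta}\|X\|_{P,q}^{1-\vartheta}$. With (R1), this yields $E|Z^Tu|\ge c\|u\|$. For large $C_1$ we therefore have
$$\|u\|\le\tfrac12C_1(\mathbb E_n|Z^Tu|+r\|u\|_1).$$
Since $C_1r\|u_S\|_1\le\|u\|$, (A.1) follows.

Let $Q$ be the left side of (A.2). As $\chi\le K$, we may suppose $Q\le1$. Then (A.1) gives $\|u\|\le C_1(Q+\mathbb E_n|f|)\le C$, so $\|f-Z^Tu\|_{P,q}\le C$. Using Hölder's inequality again,
$$c\chi^{1/\vartheta}\le E|f-Z^Tu|\le\mathbb E_n|f-Z^Tu|+Cr(1+\|u\|_1)\le C\big(Q+r\sqrt{1+|S|}\big).\qquad∎$$

**Lemma A.3.** *Suppose (A.1) holds for the set $B$. Let $x=\|Z^T\Delta\|_n$ and $y=\lambda\|\Delta_{B^c}\|_1$. If*
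$$x^2+y/2\le\rho(x+\|\Delta\|)\quad\text{and}\quad0\le4C_1\rho\le C_2,$$
*then $x+\|\Delta\|\le C_*\rho$, where $C_*=2(1+C_1)^2$.*

*Proof.* By (A.1), $\|\Delta\|\le C_1(x+y/C_2)$. Substitution gives $x^2+y/4\le(1+C_1)\rho x$. Hence $x\le(1+C_1)\rho$ and $y\le(1+C_1)^2\rho^2$. Therefore
$$x+\|\Delta\|\le(1+C_1)x+C_1y/C_2\le\tfrac54(1+C_1)^2\rho.\qquad∎$$

### A.2 Proof of Lemma 3.1

Lemma A.1 gives $\|\mathbb E_n[\psi\xi]\|_\infty=O_p(r)$. Comparing $\hat\theta$ with the feasible vector $\theta$,
$$\|\psi^T\hat\theta-f\|_n^2\le\|\psi^T\theta-f\|_n^2+2\|\mathbb E_n[\psi\xi]\|_\infty\|\hat\theta-\theta\|_1=O_p(\eta_n).$$
As in Lemma A.2, symmetrization and contraction give
$$\sup_{r\|u\|_1\le\eta_n}\big|(\mathbb E_n-E)|\psi^Tu-f|\big|=O_p(\eta_n).$$
Thus $\|\psi^T\hat\theta-f\|_{P,1}=O_p(\eta_n^{1/2})$. Let $\bar f$ be $f$ truncated at $\pm\eta_n^{-1/4}$. Then
$$\|\hat f-\bar f\|_{P,2}^2\le2\eta_n^{-1/4}\|\psi^T\hat\theta-f\|_{P,1}=o_p(1).$$
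Finally, $\|\bar f-f\|_{P,2}\to0$ because $\|f\|_{P,q}\le K$. ∎

### A.3 Proof of Lemma 3.2

W.p.a.1 on the first fold, (A.1) holds, $\|D\|_n\le3K$, and $\|\mathbb E_n[Z\varepsilon]\|_\infty\le\lambda/2$. This event does not depend on $b$. Note that $|\delta|\le2K$, $\lambda\sqrt s\to0$ and $\tau=4C_*\lambda$.

*One iteration.* Let $\bar\alpha$ be supported on $A$, and suppose that $g=\mathbb E_n[Z(Y-\beta D-Z^T\bar\alpha)]$ satisfies $\|g\|_\infty\le\lambda/2$. Put
$$\Delta=\alpha^{(m)}-\bar\alpha,\qquad B=A\cup S_m,\qquad d_m=\lambda\sqrt{|A\triangle S_m|}.$$
The optimality condition for (2.4) is
$$g-\delta\,\mathbb E_n[ZD]-\mathbb E_n[ZZ^T]\Delta=\lambda z,$$
where $\|z\|_\infty\le1$, $z_{S_m}=0$, and $z_j\Delta_j=|\Delta_j|$ for $j\notin B$. Multiply by $\Delta$. In the notation of Lemma A.3,
$$x^2+y/2\le3K|\delta|x+\big(\|g_B\|+\lambda\sqrt{|A\setminus S_m|}\big)\|\Delta\|\le\rho_m(x+\|\Delta\|),$$
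with $\rho_m=2d_m+\|g_A\|+3K|\delta|$. Consequently,
$$\|\Delta\|\le C_*\rho_m,\quad\text{provided }4C_1\rho_m\le C_2\text{ and }C_1(\lambda\sqrt s+d_m)\le C_2.\tag{A.3}$$

*Proof of (3.2).* Take $\bar\alpha=\alpha$, so that $\|g_A\|\le\lambda\sqrt s/2$. We claim that $d_m\le3\lambda\sqrt s+3K|\delta|$ for all $m$. This holds for $m=0$. If it holds for $m$, then both provisos in (A.3) are met once $C_2$ is large. Each $j\in S_{m+1}\setminus A$ has $|\Delta_j|>\tau$. Therefore
$$d_{m+1}\le\lambda\sqrt s+\lambda\|\Delta\|/\tau\le\lambda\sqrt s+\rho_m/4\le3\lambda\sqrt s+3K|\delta|.$$
The claim and (A.3) give (3.2).

*Proof of (3.3) for general errors.* Let $U=A\setminus S(b)$. By (3.2),
$$\|\alpha_U\|\le\tau\sqrt s+\|\tilde\alpha(b)-\alpha\|\le C(\lambda\sqrt s+|\delta|).$$
The left side of (3.3) is at most $\lambda^2|U|+\lambda\sqrt{|U|}\,\|\alpha_U\|$. If $|\delta|>\lambda\sqrt s$, this is at most $C\delta^2$. Otherwise, each $j\in U$ has $|\alpha_j|\le C\lambda\sqrt s<C_0r\sqrt s$ for large $C_0$. Then $|U|\le N(C_0r\sqrt s)$, and the left side is at most $C\lambda^2\sqrt{s|U|}\le C\lambda^2k$.

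*Proof of (3.3) for sub-Gaussian errors.* Let $\bar\alpha$ be the least squares fit of $Y-\beta D$ on $Z_A$, so that $g_A=0$. By (A.1), the Gram matrix of $Z_A$ has least eigenvalue at least $C_1^{-2}$. Each coordinate of $\bar\alpha-\alpha$ and of $g$ thus has the form $\mathbb E_n[w\varepsilon]$, where $w$ depends only on the instruments and $\|w\|_n\le\max(C_1,K)$. A conditional sub-Gaussian bound and a union bound give, w.p.a.1,
$$\|\bar\alpha-\alpha\|_\infty+\|g\|_\infty\le Cr\le\lambda/2.$$

The provisos in (A.3) still hold, by the bound on $d_m$ already proved. Take $C_0$ so large that $C_0r\ge3\tau$. Then all but at most $k$ elements of $A\triangle S_{m+1}$ have $|\Delta_j|\ge\tau$. Hence
$$d_{m+1}\le\lambda\sqrt k+\rho_m/4\le d_m/2+\lambda\sqrt k+K|\delta|.$$
Since $2^{-T}\le1/n$, the quantities $d_{T-1}$, $d_T$ and $\|\tilde\alpha(b)-\bar\alpha\|$ are all at most $C(\lambda\sqrt k+|\delta|+n^{-1})$. Finally, $\lambda^2|U|\le d_T^2$ and
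$$\lambda\|\alpha_U\|_1\le\lambda(\tau+\lambda)|U|+d_T\|\tilde\alpha(b)-\bar\alpha\|.$$
This proves (3.3). ∎

### A.4 Proof of Lemma 3.3

All averages in this proof are over the second fold. The weights depend only on the first fold and on the instruments of the second. Given these, the errors of the second fold are independent and centered. Unless stated otherwise, each bound holds w.p.a.1, uniformly in $b\in\mathcal G$.

*The weights.* By (3.2), $r\sqrt{|S(b)|}\le C/C_2$, so Lemma A.2 applies to $S=S(b)$. Consider the compact convex set
$$\{\mathbb E_n[wZ]+v:\ \|w\|_\infty\le C_1,\ v_S=0,\ \|v\|_\infty\le C_1r\}.$$
Its support function is the right side of (A.1), so it contains the Euclidean unit ball. Thus (2.5) is feasible for every $j$. For $j=0$, linear programming duality gives
$$\mathbb E_n[w_0^b\hat f]=C_1\min_u\big\{\mathbb E_n|\hat f-Z^Tu|+r\|u_{S^c}\|_1\big\}.\tag{A.4}$$
By Lemma A.1, $\max_{j,b}|\mathbb E_n[w_j^b\xi]|\le Cr$. In particular, $\max_{j,b}|\hat\gamma_j(b)|\le C$.

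Put $\chi_0=\kappa^3/(16C_1)$. Suppose first that $\chi\ge\chi_0$. By (R3), $\mathbb E_n|\hat f-f|=o_p(1)$. For large $C_2$, (A.2) and (A.4) then give
$$\hat\gamma_0(b)\ge c_1,\tag{A.5}$$
where $c_1>0$ does not depend on $C_2$. Suppose instead that $\chi<\chi_0$. Then (I2) holds, and (2.5) gives
$$\max_{j\ge1}|\hat\gamma_j(b)-\gamma_j|\le C_1\big(\mathbb E_n|f-Z^T\gamma|+r\|\gamma\|_1\big)+Cr\le\kappa^2/8.\tag{A.6}$$

*The test statistics.* Set $\alpha_0=0$, $\delta=b-\beta$ and $e_j(b)=\mathbb E_n[w_j^b\varepsilon]$. By (2.5), (3.3), (V2) and $|\delta|\le2K$, for all $0\le j\le L$,
$$|\hat\alpha_j(b)-\alpha_j+\delta\hat\gamma_j(b)-e_j(b)|\le C_1r\|\alpha_{S(b)^c}\|_1\le(C/C_2)|\delta|+o(n^{-1/2}).\tag{A.7}$$

Fix a nonrandom list of indices $j_1,j_2,\dots$, and order the grid by distance from $\beta$. The rank $i$ of $b$ is at most $1+2\sqrt n|\delta|$, so $\sqrt{\log i}\le\sqrt{t_n}+\sqrt n|\delta|/\sqrt{t_n}$. Enumerate the pairs $(m,i)$ so that each has rank at most $\max(m,i)^2$. Lemma A.1 with $x=\sqrt{t_n}$ yields, for all $m$ and $b$,
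$$|e_{j_m}(b)|\le C\sqrt{\log m/n}+Ct_n^{-1/2}(\zeta+|\delta|).\tag{A.8}$$
Let $\epsilon=\min(c_1/2,\kappa^2/8)$. For large $C_2$, it follows that on any nonrandom set of indices of bounded size,
$$|\hat\alpha_j(b)-\alpha_j+\delta\hat\gamma_j(b)|\le\epsilon|\delta|+o(\zeta).\tag{A.9}$$

*The preliminary estimator.* Let $b_0\in\mathcal G$ satisfy $|b_0-\beta|\le n^{-1/2}$. By (A.9), $\hat\alpha_0(b_0)=o(\zeta)$, so $b_0$ is eligible in the definition of $\tilde\beta$. Now let $\delta=\tilde\beta-\beta$.

If $\chi\ge\chi_0$, then (A.5) and (A.9) give $\zeta\ge|\hat\alpha_0(\tilde\beta)|\ge c_1|\delta|/2-o(\zeta)$. Hence $|\delta|\le C\zeta$.

If $\chi<\chi_0$, let $R=\{j:|\gamma_j|\ge\kappa/2\}$ and $V=\{j\notin A:|\gamma_j|\ge\kappa\}$. The set $R$ has bounded size, because $\|\gamma\|\le K\|Z^T\gamma\|_{P,2}\le C$. By (A.6) and (A.9), $V\subseteq\hat V(b_0)$ and $\hat V(\tilde\beta)\subseteq R$. In particular, $|\hat V(\tilde\beta)|\ge|V|$. Every $j\in\hat V(\tilde\beta)$ satisfies
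$$|\alpha_j-\delta\gamma_j|\le\kappa^2|\delta|/4+2\zeta.$$
If $|\delta|>8\zeta/\kappa^2$, this implies $|\alpha_j/\gamma_j-\delta|\le\kappa|\delta|$, and hence $j\in A$. That contradicts (2.3). So $|\delta|\le C\zeta$ in this case too.

*The screened set.* We have shown that $\tilde\beta\in\mathcal G_0=\{b\in\mathcal G:|b-\beta|\le C\zeta\}$, a nonrandom set with at most $Ct_n$ points. On $\mathcal G_0$, (A.7) gives
$$\max_j|\hat\alpha_j(b)-\alpha_j-e_j(b)|\le C'\zeta$$
for a constant $C'$. Take $C_3\ge C'+1$, and define
$$F=\Big\{j\ge1:\max_{b\in\mathcal G_0}|e_j(b)|>\zeta\Big\}.$$
Then $\hat A\setminus A\subseteq F$. The weights are always bounded by $C_1$, so Chebyshev's inequality gives the unconditional bound $P(j\in F)\le C|\mathcal G_0|/t_n^2\le C/t_n$.

Finally, apply (A.8) to the elements of $A$, listed so that $|\alpha_{j_m}|=a_m$. By (V3), for large $C_0$,
$$|\hat\alpha_{j_m}(\tilde\beta)|\ge a_m-C\zeta-C\sqrt{\log m/n}>C_3\zeta\quad\text{for all }m.$$
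Hence $A\subseteq\hat A$. ∎

### A.5 Proof of Theorem 3.1

*Population bounds.* The definition of $\pi$ and (R1) give $\|\pi\|\le C$, and hence $\|h\|_{P,q}\le C$. If $\chi\ge\chi_0$, then $\|f-Z^T\pi\|_{P,2}\ge\chi_0$. Otherwise (I2) holds, and (2.3) supplies a valid $j$ with $|\gamma_j|\ge\kappa$. In that case,
$$\|f-Z^T\pi\|_{P,2}\ge\kappa\|\gamma-\pi\|-K\chi_0-o(1)\ge\kappa^2/2.$$
It follows that $E[hf]=E[\omega(f-Z^T\pi)^2]$, $E[h^2\varepsilon^2]$ and $\sigma_n$ all lie in $[c,C]$.

*The cost of false inclusions.* Let $v=E[hZ]$. The normal equations for $\pi$ give $v_A=0$. Also $\|v\|^2=E[hZ^Tv]\le C\|v\|$, so $\|v\|\le C$ however large $L$ is. By Lemma 3.3,
$$E\|v_F\|^2=\sum_jv_j^2P(j\in F)\le C/t_n,\qquad\text{and therefore}\qquad\|v_{\hat A}\|=o_p(1).\tag{A.10}$$

*Consistency of $\hat h$.* Averages are now over the third fold. Let
$$e=\hat\omega(\hat f-Z^T\pi)-h=\hat\omega(\hat f-f)+(\hat\omega-\omega)(f-Z^T\pi).$$
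By (R3), boundedness of $\omega$ and $\hat\omega$, and Hölder's inequality, $\|e\|_{P,2}=o_p(1)$. Since the folds are independent, $\|e\|_n=o_p(1)$. By Lemma A.1, $\|\mathbb E_n[hZ]-v\|_\infty\le\lambda/2$ w.p.a.1.

The optimality condition for (2.7) is
$$\mathbb E_n[\hat hZ_j]=\lambda z_j\qquad(j\in\hat A),\tag{A.11}$$
where $|z_j|\le1$, $z_j=0$ for $j\in\hat S$, and $z_j\hat\pi_j=|\hat\pi_j|$ for $j\notin\hat S$. On the event $A\subseteq\hat A$, the vector $\Delta=\hat\pi-\pi$ is supported on $\hat A$, and $\hat h=h+e-\hat\omega Z^T\Delta$. Multiply (A.11) by $\Delta_j$ and sum. With $B=A\cup\hat S$,
$$\kappa\|Z^T\Delta\|_n^2+\frac\lambda2\|\Delta_{B^c}\|_1\le\|e\|_n\|Z^T\Delta\|_n+\big(\|v_{\hat A}\|+2\lambda\sqrt{|B|}\big)\|\Delta\|.$$
Here $\lambda\sqrt{|B|}=o_p(1)$, by (3.2), Lemma 3.3 and (V1). In view of (A.10), Lemma A.3 applies with $\rho=o_p(1)$. Hence
$$\|\hat h-h\|_n=o_p(1).\tag{A.12}$$

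*The expansion.* Since $A\subseteq\hat A$ w.p.a.1, (A.11), (3.3) and (V2) give
$$|\mathbb E_n[\hat hZ^T\alpha]|\le\lambda\|\alpha_{\hat S^c}\|_1\le C(\lambda^2k+\zeta^2)=o(n^{-1/2}).$$
Given the first two folds and the instruments of the third, $\hat h$ is fixed. A conditional Chebyshev inequality and (A.12) give $\sqrt n\,\mathbb E_n[(\hat h-h)\varepsilon]=o_p(1)$. Therefore
$$\mathbb E_n[\hat h(Y-\beta D)]=\mathbb E_n[h\varepsilon]+o_p(n^{-1/2}),\qquad\mathbb E_n[\hat hD]=E[hf]+o_p(1).$$
Averaging over the three rotations proves the expansion. Since $E|h\varepsilon|^q\le C$, Lyapunov's theorem gives the normal limit. Statements (i) and (ii) follow by substitution in (2.2).

*The variance estimator.* By (3.2), $M\to\infty$ in probability. By (3.3), $\lambda^2s\le\lambda^2|\hat S|+o(n^{-1/2})$ w.p.a.1. Using (3.2) again, w.p.a.1,
$$\|\hat\varepsilon-\varepsilon\|_{P,2}\le C(\lambda\sqrt s+\zeta)\le CM^{-2}.$$
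Thus $\|\bar h(\hat\varepsilon-\varepsilon)\|_n=O_p(M^{-1})=o_p(1)$. From (A.12) and $\|h\|_{P,q}\le C$ we get $\|\bar h-|h|\|_n=o_p(1)$. A conditional Markov inequality then gives $\|(\bar h-|h|)\varepsilon\|_n=o_p(1)$. Hence
$$\mathbb E_n[\bar h^2\hat\varepsilon^2]=\mathbb E_n[h^2\varepsilon^2]+o_p(1)=E[h^2\varepsilon^2]+o_p(1),$$
and $\hat\sigma/\sigma_n\to1$ in probability. ∎

### A.6 Proof of Theorem 3.2

*Sufficiency.* Use the first stage of Lemma 3.1, and take
$$t_n=\min\{\sqrt{\log n},\ \sqrt n\,a/(2C_0)\},\qquad C=4C_0^2.$$
Then (V1) and (V3) hold in both parts. Condition (V2) holds because $k\le\bar s$ in (i) and $k=0$ in (ii). Theorem 3.1 applies along every sequence of models in $\mathcal P_n(\bar s,a)$, which gives (3.4).

*Necessity.* Suppose that (3.4) holds. We derive contradictions in three cases, passing to subsequences as needed. In every model below, $D=Z_1+\xi$ with independent $\xi\sim N(0,1)$, and $\alpha_1=0$. Thus (I2) holds with $\gamma=(1,0,\dots,0)^T$, and (3.1) holds as well.

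The first two cases use the following design, indexed by $p\le\bar s$. Let $Z_2,\dots,Z_L$ be independent uniform signs, and put $G=p^{-1/2}\sum_{j=2}^{p+1}Z_j$. Let $Z_1\in\{-1,1\}$ have conditional mean $\operatorname{sign}(G)/2$. Since $EG^2=1$ and $EG^4\le3$,
$$\varrho:=E[Z_1G]=E|G|/2\in[1/4,1/2].$$
The eigenvalues of $E[ZZ^T]$ lie in $[1/2,3/2]$, and fourth moments of unit linear forms are bounded. So (R1) holds. Let $Y=\beta Z_1+Z^T\alpha+\varepsilon'$ with independent $\varepsilon'\sim N(0,1)$, so that $\varepsilon=\varepsilon'-\beta\xi$. For $A\subseteq\{2,\dots,p+1\}$,
$$\sigma_n^2=\frac{1+\beta^2}{1-\varrho^2|A|/p}.\tag{A.13}$$

**Case 1: $\sqrt n\,a\le d$ for a constant $d>0$.** Take $p=1$, so that $\varrho=1/2$. Consider three laws of the sample:

- $P_0$, with $\beta=0$ and $\alpha=0$;
- $P_1$, with $\beta=d/\sqrt n$ and $\alpha=0$;
- $P_2$, with $\beta=0$ and the single violation $\alpha_2=d/\sqrt n$.

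Put $W=n^{-1/2}\sum_iZ_{i1}Y_i$. Under $P_0$ it is standard normal, and $\Lambda=dP_1/dP_0=\exp(dW-d^2/2)$. Define the events $\mathcal E=\{\sqrt n\check\beta>d/2\}$ and $\mathcal E^*=\{W>d/2\}$. By (3.4),
$$P_0(\mathcal E)+P_1(\mathcal E^c)\to2\Phi(-d/2)=P_0(\mathcal E^*)+P_1(\mathcal E^{*c}).$$
The difference between these two sums equals $E_0[|\Lambda-1|1_{\mathcal E\triangle\mathcal E^*}]$. Since $\Lambda$ has a fixed continuous law under $P_0$, we get $P_0(\mathcal E\triangle\mathcal E^*)\to0$. As $E_0(dP_2/dP_0)^2=e^{d^2}$, also $P_2(\mathcal E\triangle\mathcal E^*)\to0$.

Under $P_2$, $W$ converges to $N(d/2,1)$, so $P_2(\mathcal E)\to1/2$. But (3.4) and (A.13) give $P_2(\mathcal E)\to\Phi(-\sqrt3d/4)<1/2$, a contradiction.

**Case 2: $\bar s\to\infty$ and $na^2\le c\log\bar s$.** Put
$$p=\lfloor\bar s^{1/4}\rfloor,\qquad m=\lfloor(\log p)/10\rfloor,\qquad t^2=e^{-45}m,\qquad\theta=\varrho/\sqrt p.$$
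For small $c$ and large $n$, we have $t\ge\max(\sqrt n\,a,\theta)$ and $p\le n^{1/4}$.

We first build two priors with matching moments. Let $\mathcal L_0,\dots,\mathcal L_m$ be the Lagrange polynomials for the nodes $x_i=(2+i/m)t$, and let $u_i=\mathcal L_i(\theta)-\mathcal L_i(0)$. Every polynomial $g$ of degree at most $m$ satisfies
$$g(\theta)-g(0)=\sum_iu_ig(x_i).\tag{A.14}$$
In particular, $\sum_iu_i=0$. For complex $|z|\le t$, we have $|\mathcal L_i(z)|\le(4m)^m/(i!(m-i)!)$. The Schwarz lemma therefore gives
$$\sum_i|u_i|\le\frac{2\theta}t\,\frac{(8m)^m}{m!}\le\frac{2\theta}t(8e)^m\le\frac{2\theta}t\,p^{1/3}\to0.$$
Let $\epsilon=\sum_iu_i^+=\sum_iu_i^-$. Writing $\delta_x$ for a point mass, define
$$H_0=\frac{\delta_0+\sum_iu_i^+\delta_{x_i}}{1+\epsilon},\qquad H_1=\frac{\delta_\theta+\sum_iu_i^-\delta_{x_i}}{1+\epsilon}.$$
These probability measures are supported on $[0,3t]$, and by (A.14) their first $m$ moments agree. Expand their Gaussian convolutions in Hermite polynomials. By Cauchy–Schwarz and Parseval,
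$$4\,\mathrm{TV}^2\big(H_0*N(0,1),H_1*N(0,1)\big)\le\sum_{i>m}\frac{(3t)^{2i}}{i!}\le\sum_{i>m}e^{-41i}\le2p^{-4}.\tag{A.15}$$

For $\iota\in\{0,1\}$, draw $\mu_2,\dots,\mu_{p+1}$ independently from $H_\iota$. Set $\beta=\iota/\sqrt n$ and $\alpha_j=(\mu_j-\iota\theta)/\sqrt n$, with all other $\alpha_j$ equal to zero. Every nonzero $\alpha_j$ is at least $t/\sqrt n\ge a$, so all these models belong to $\mathcal P_n(\bar s,a)$. Let $\bar P_\iota$ be the resulting mixture law of the sample.

Under either prior, $E|A|/p\le\epsilon\to0$, so $\sigma_n\to1$ in prior probability by (A.13). Applying (3.4) to the event $\{\sqrt n\check\beta>1/2\}$ gives
$$\mathrm{TV}(\bar P_0,\bar P_1)\ge2\Phi(1/2)-1-o(1).\tag{A.16}$$

We now bound this distance from above. The law of $(Z,D)$ is common to all the models, and $Y$ is independent of $D$ given $Z$. It therefore suffices to compare the conditional laws of the outcome vector $\mathbf Y$.

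Let $\mathbf Z$ be the $n\times p$ matrix of instruments $2,\dots,p+1$, let $\mathbf z$ be the column of instrument 1, and put $\hat\Sigma=\mathbf Z^T\mathbf Z/n$. Second moment calculations give
$$\|\hat\Sigma-I\|_{\rm op}=O_p(p/\sqrt n),\qquad\|\mathbf Z^T\mathbf z/n-\theta\mathbf 1\|=O_p(\sqrt{p/n}).$$
W.p.a.1, the matrix $Q=\mathbf Z\hat\Sigma^{-1/2}/\sqrt n$ is defined and has orthonormal columns. Given the instruments and $\mu$, the vector $Q^T\mathbf Y$ is Gaussian with identity covariance. Its mean is
$$\hat\Sigma^{1/2}(\mu-\iota\theta\mathbf 1)+\iota\,\hat\Sigma^{-1/2}\mathbf Z^T\mathbf z/n.$$
This lies within $O_p(tp^{3/2}/\sqrt n)=o_p(1)$ of $\mu$, uniformly over $\mu\in[0,3t]^p$.

The remaining component $(I-QQ^T)\mathbf Y$ is conditionally independent of $Q^T\mathbf Y$, and its law does not depend on $\mu$. Its mean has norm $\iota\sqrt{1-\varrho^2}+o_p(1)$. Applying (A.15) to each of the $p$ coordinates of $Q^T\mathbf Y$, we obtain
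$$\mathrm{TV}(\bar P_0,\bar P_1)\le p^{-1}+2\Phi\big(\sqrt{1-\varrho^2}/2\big)-1+o(1).$$
Since $\varrho\ge1/4$, this contradicts (A.16).

Cases 1 and 2 prove the negative statement in (i), and neither used $\bar s\ell=o(\sqrt n)$. They also settle (ii) when $L<n^2$, because then $\bar s\ge n^{1/3}$ eventually and $\ell\le9\log\bar s$. One case remains.

**Case 3: $L\ge n^2$, $\liminf\bar s\ell/\sqrt n>0$ and $na^2\le\ell/16$.** Now put $p=\min(\bar s,\lceil\sqrt n/\ell\rceil)$ and $\varrho=r/4$. Then
$$\varrho\ge a,\qquad p\varrho\to0,\qquad\liminf\sqrt n\,p\varrho^2>0.$$
Under $P_0$, let $Y,Z_1,\dots,Z_L$ be independent uniform signs, so that $\beta=0$ and $\alpha=0$. For $S\subseteq\{2,\dots,L\}$ with $|S|=p$, let $P_S$ have the following density with respect to $P_0$:
$$\Lambda_S=(1+Yg_S)\prod_{j\in S}(1+\varrho Z_1Z_j),\qquad g_S=\varrho\sum_{j\in S}(Z_j-\varrho Z_1).$$
This is a density for large $n$, since $|g_S|\le2p\varrho\to0$.

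Under $P_S$ we have $E(Y\mid Z)=g_S$. So (2.1) holds with
$$\beta=-p\varrho^2,\qquad\alpha_j=\varrho1\{j\in S\},\qquad\varepsilon=Y-g_S-\beta\xi.$$
Given $Z_1$, the variables $Z_j-\varrho Z_11\{j\in S\}$, $j\ge2$, are independent, centered and bounded, with variances tending to one. Since $p\varrho^2\to0$, it follows that (R1) holds and $\sigma_n\to1$. The error conditions are immediate, so $P_S\in\mathcal P_n(\bar s,a)$.

Let $i=|S\cap S'|$ and $X_j=Z_1Z_j$. Averaging over $Y$ gives
$$E_0[\Lambda_S\Lambda_{S'}]=(1+\varrho^2)^i\big(1+\tilde E[g_Sg_{S'}]\big),$$
where $\tilde E$ refers to the product law of the $X_j$ proportional to $\prod_{j\in S}(1+\varrho X_j)\prod_{j\in S'}(1+\varrho X_j)$. Under this law, $X_j-\varrho$ has mean zero for $j\in S\triangle S'$. For $j\in S\cap S'$, it has mean in $[0,\varrho]$ and second moment at most one. Hence
$$\tilde E[g_Sg_{S'}]\le\varrho^2(i+i^2\varrho^2)\le2i\varrho^2,\qquad E_0[\Lambda_S\Lambda_{S'}]\le e^{3i\varrho^2}.$$

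Let $\bar P$ be the uniform mixture of the laws $P_S^n$. For independent uniform $S$ and $S'$, the overlap $|S\cap S'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial law (Hoeffding, 1963, Theorem 4). Therefore
$$E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2\le Ee^{3n\varrho^2|S\cap S'|}\le\exp\Big(\frac{p^2e^{3\ell/16}}{L-1}\Big)\to1,$$
because $p^2\le n\le L^{1/2}$ and $e^{3\ell/16}\le L^{9/32}$. Thus $\mathrm{TV}(\bar P,P_0^n)\to0$.

On the other hand, (3.4) gives $P_0^n(\check\beta>0)\to1/2$. Since $\liminf\sqrt n\,p\varrho^2>0$, it also gives $\limsup\bar P(\check\beta>0)<1/2$. This contradiction completes the proof. ∎
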